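# A Short Proof of the Oracle Property of Group SCAD for Nonparametric Varying-Coefficient Models

Claude

*Autonomous unpublished manuscript*

Running Title: A Short Proof for Group SCAD

**SUMMARY:**

Wang and Li (2007) showed that the group smoothly clipped absolute deviation (gSCAD) estimator removes the irrelevant covariates from a varying-coefficient model for repeated measurements, and they bounded its estimation error. Their theorem concerns a fixed number of bounded covariates, a nondegenerate design, errors of bounded variance, and suitable rates for the basis dimension and the penalty level. This article gives a short, self-contained proof of the full theorem. One variance inequality controls both the design and the noise. One inner product of the first-order condition with the estimation error then yields both the rate and the sparsity, without a preliminary rate or an auxiliary estimator. Under the same assumptions, the proof covers every stationary point of the criterion.

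*Key words and phrases:* First-order condition, Group SCAD, Longitudinal data, Oracle property.

## 1. Introduction

Varying-coefficient models (Hastie and Tibshirani, 1993) allow the effect of a covariate to change over time. When subject $i$ is measured at times $t_{ij}\in[0,T]$, the model is

$$
y_i(t_{ij})=x_i(t_{ij})^T\beta(t_{ij})+\varepsilon_i(t_{ij}),\qquad i=1,\dots,n,\quad j=1,\dots,J_i. \tag{1.1}
$$

Here $x_i=(x_i^{(1)},\dots,x_i^{(p)})^T$ is a covariate process, $\beta=(\beta_1,\dots,\beta_p)^T$ is a vector of unknown functions, and $\varepsilon_i$ is a mean-zero error process independent of $x_i$. Wang and Li (2007) expanded each $\beta_k$ in a basis and applied the SCAD penalty of Fan and Li (2001) to the norm of each block of coefficients. For fixed $p$, under conditions recalled in Section 3, their Theorem 1 gives sparsity and a convergence rate for the minimizer. A journal version appeared as Wang, Li and Huang (2008). All statements and comparisons below refer to the 2007 version.

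The original proof imports an eigenvalue lemma and a bias lemma from Huang, Wu and Zhou (2002), and it introduces two auxiliary least squares fits. It then compares values of the criterion four times, obtaining a crude rate, an intermediate rate, sparsity, and the final rate.

Other approaches to SCAD are known. For linear models, Huang and Xie (2007) also prove consistency first and sharpen it afterwards. Kim, Choi and Oh (2008) and Kim and Kwon (2012) give conditions under which least squares on the true submodel is, respectively, the global minimizer and the only local minimizer. This route requires an analysis of that estimator as well as a verification of its optimality. Cheng *et al.* (2014), working with longitudinal data, obtain a rate for some local minimizer. Loh and Wainwright (2015) treat all stationary points, but they need the curvature of the loss to dominate the concavity of the penalty, which Wang and Li do not assume.

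The goal of this paper is to prove the theorem in one pass. On an irrelevant block, the penalty always pulls the estimate toward the truth. On a relevant block, it exerts no pull unless the error is large, and then the curvature of the loss outweighs it. Consequently the estimation error and the gradient of the loss are both bounded by a constant times the score at a fixed approximation to $\beta$. The first bound gives the rate, and the two together give sparsity.

The tools have precedents. The second-moment treatment of the Gram matrix follows Newey (1997). Multiplying the first-order condition by the error, with concavity measured only relative to a target point, is the method of Zhang and Zhang (2012) and Feng and Zhang (2019), which is the closest to ours. Deducing exact zeros from a small gradient goes back to Fan and Li (2001). Our contribution is the short argument obtained by taking a nonrandom approximation to $\beta$ as the target and bounding error and gradient together.

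Section 2 defines the estimator and derives its first-order condition. Section 3 states the results, and Section 4 discusses their scope. The proofs are in the Appendix and rely on none of the cited results.

## 2. The gSCAD Estimator and Its First-order Condition

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. For each $k$, let $B_{k1},\dots,B_{kL_k}$ be orthonormal in $L_2[0,T]$, with span $\mathcal G_k$. These functions may depend on $n$. Let $U_{ij}$ be the vector with entries $x_i^{(k)}(t_{ij})B_{kl}(t_{ij})$, indexed by $(k,l)$. For any vector $v$ indexed in this way, $v_k$ denotes its $k$th block.

Put $N=\sum_iJ_i$. Let $U$ be the matrix with the $N$ rows $U_{ij}^T$, and stack the responses and errors into vectors $y$ and $\varepsilon$. The gSCAD estimator is $\hat\beta_k=\sum_l\hat\gamma_{kl}B_{kl}$, where $\hat\gamma$ minimizes

$$
l(\gamma)=N^{-1}\|y-U\gamma\|^2+\sum_{k=1}^pp_\lambda(\|\gamma_k\|). \tag{2.1}
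$$

For $\lambda>0$ and a fixed $a>1$, the SCAD penalty is

$$
p_\lambda(w)=\int_0^w\min\{\lambda,\ (a\lambda-t)_+/(a-1)\}\,dt .
$$

We need only three properties of its derivative on $w>0$:

$$
0\le p'_\lambda(w)\le\lambda,\qquad p'_\lambda(w)=0\ \text{ if } w\ge a\lambda,\qquad w+p'_\lambda(w)\ge\lambda. \tag{2.2}
$$

The last holds because $p'_\lambda(w)=\lambda$ when $w\le\lambda$.

Let $\xi=2N^{-1}U^T(y-U\hat\gamma)$ be the negative gradient of the loss at $\hat\gamma$. We call $\hat\gamma$ a *stationary point* if, for every $k$,

$$
\xi_k=p'_\lambda(\|\hat\gamma_k\|)\frac{\hat\gamma_k}{\|\hat\gamma_k\|}\ \text{ when }\hat\gamma_k\ne0,\qquad \|\xi_k\|\le\lambda\ \text{ when }\hat\gamma_k=0. \tag{2.3}
$$

Every local or global minimizer of (2.1) is stationary. For a nonzero block, differentiate in that block. For a zero block, replacing it by $\tau\xi_k$ with $\tau\downarrow0$ changes $l$ by at most $\tau\|\xi_k\|(\lambda-\|\xi_k\|)+O(\tau^2)$, which would be negative if $\|\xi_k\|>\lambda$.

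**Remark 1.** Since $\|\hat\gamma_k\|=\|\hat\beta_k\|_{L_2}$, the estimator depends only on the spaces $\mathcal G_k$. A non-orthonormal basis with the $L_2$ norm in the penalty, as in Remark 1 of Wang and Li (2007), is therefore covered by orthonormalizing it.

## 3. Large-sample Properties

The model is fixed as $n\to\infty$, with $\|\beta_k\|_{L_2}>0$ for $k\le s$ and $\beta_k=0$ for $k>s$. The $J_i$ and $L_k$ are nonrandom, and the observation times are independent of the processes $(x_i,\varepsilon_i)$. These conventions, and the centering of the errors, are implicit in Wang and Li (2007); see their variance bound (7.2). Their four assumptions are as follows.

*Assumption 1:* The pairs $(y_i,x_i)$ are i.i.d. The times $t_{ij}$ are i.i.d. with a density $f$ lying between two positive constants on $[0,T]$.

*Assumption 2:* All eigenvalues of $E\{x_1(t)x_1(t)^T\}$ lie between two positive constants that do not depend on $t$.

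*Assumption 3:* $|x_i^{(k)}(t)|\le M_1$ for all $i,k,t$, where $M_1$ is a constant.

*Assumption 4:* $E\varepsilon_1(t)^2\le M_2$ for all $t$, where $M_2$ is a constant.

Put $L_n=\max_kL_k$ and

$$
\rho_n=\sum_{k=1}^p\inf_{g\in\mathcal G_k}\|\beta_k-g\|_{L_\infty},\qquad
A_n=\max_k\sup_{0\ne g\in\mathcal G_k}\frac{\|g\|_{L_\infty}}{\|g\|_{L_2}},\qquad
r_n^2=\frac{L_n}{N^2}\sum_{i=1}^nJ_i^2 .
$$

**Theorem 1.** *Let Assumptions 1–4 hold, let $\rho_n\to0$ and $\lambda=\lambda_n\to0$, and suppose that*

$$
A_nr_n\to0. \tag{3.1}
$$

*Then (2.1) has a global minimizer with probability tending to 1. Let $\hat\gamma$ be a global minimizer or any other stationary point.*

*(a) If also $\lambda_n/\max\{r_n,\rho_n\}\to\infty$, then $P(\hat\beta_{s+1}=\dots=\hat\beta_p=0)\to1$.*

*(b) $\|\hat\beta_k-\beta_k\|_{L_2}=O_p(\max\{r_n,\rho_n\})$ for every $k$.*

This contains Theorem 1 of Wang and Li (2007). Their growth condition is

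$$
A_n^2L_n\max\Big\{N^{-1}\max_iJ_i,\ N^{-2}\sum_iJ_i^2\Big\}\to0,
$$

and the second term of the maximum alone gives (3.1). Part (b) here also needs no lower bound on $\lambda_n$.

The same proof identifies the estimator exactly. The following corollary is a counterpart, for Model (1.1), of the uniqueness result of Kim and Kwon (2012).

**Corollary 1.** *Under the conditions of Theorem 1(a), with probability tending to 1 the criterion (2.1) has exactly one stationary point. It is the minimizer of $\|y-U\gamma\|^2$ subject to $\gamma_{s+1}=\dots=\gamma_p=0$.*

## 4. Discussion

Both parts of the theorem follow from the deterministic inequality (A.2) below, whose proof never evaluates the criterion. This is what removes the repeated refinement of rates. Comparing values of the criterion with only a crude bound on the penalty leaves a term in $\lambda_n$, which further steps must eliminate. In our argument the contribution of the penalty is absorbed at once into the quadratic term.

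The penalty enters only through (2.2). The proof therefore applies unchanged to the minimax concave penalty of Zhang (2010), for which $p'_\lambda(w)=(\lambda-w/a)_+$ with $a>1$. As in the original theorem, $p$ and $\beta$ are fixed. We do not claim that (3.1) is the weakest possible growth condition.

## Appendix

### Appendix A. Lemmas and proofs

Let $g_k=\sum_l\gamma^*_{kl}B_{kl}$ be a best uniform approximation to $\beta_k$ from the finite-dimensional space $\mathcal G_k$. Then $\sum_k\|\beta_k-g_k\|_{L_\infty}=\rho_n$, and $\gamma_k^*=0$ for $k>s$. Define the Gram matrix, the score and the error by

$$
G=N^{-1}U^TU,\qquad z=N^{-1}U^T(y-U\gamma^*),\qquad h=\hat\gamma-\gamma^* .
$$

Lemma 1 controls $G$ and $z$. Lemma 2 bounds $h$ and $\xi$ in terms of them.

**Lemma 1.** *Under Assumptions 1–4 and (3.1), there are constants $0<c<C$ such that the eigenvalues of $G$ lie in $[c,C]$ with probability tending to 1. Moreover, $\|z\|=O_p(r_n+\rho_n)$.*

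*Proof of Lemma 1:* Write $u=U_{11}$. For a vector $v$, let $b(t)$ have components $b_k(t)=\sum_lv_{kl}B_{kl}(t)$. Then $u^Tv=x_1(t_{11})^Tb(t_{11})$ and $\|b_k\|_{L_2}=\|v_k\|$, so

$$
E(u^Tv)^2=\int_0^Tb(t)^TE\{x_1(t)x_1(t)^T\}b(t)f(t)\,dt,\qquad |u^Tv|\le\sqrt p\,M_1A_n\|v\| .
$$

By the first relation and Assumptions 1 and 2, the eigenvalues of $EG=Euu^T$ lie between two positive constants. In particular, $E\|u\|^2=\operatorname{tr}(EG)=O(L_n)$. By the second relation, $\|u\|^2\le pM_1^2A_n^2$.

Let $W_{ij}$ be either $U_{ij}U_{ij}^T$ or $U_{ij}\varepsilon_i(t_{ij})$. In each case the $W_{ij}$ are identically distributed. Independence between subjects and the Cauchy–Schwarz inequality within subjects give

$$
E\Big\|\frac1N\sum_{i,j}(W_{ij}-EW_{ij})\Big\|^2
=\frac1{N^2}\sum_iE\Big\|\sum_j(W_{ij}-EW_{ij})\Big\|^2
\le\frac{\sum_iJ_i^2}{N^2}\,E\|W_{11}\|^2. \tag{A.1}
$$

For the first choice, $E\|W_{11}\|^2=E\|u\|^4=O(A_n^2L_n)$. Hence $\|G-EG\|=O_p(A_nr_n)=o_p(1)$. The Frobenius norm dominates the operator norm, so the eigenvalue claim follows.

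For the second choice, conditioning on $(x_1,t_{11})$ gives $EW_{11}=0$ and $E\|W_{11}\|^2\le M_2E\|u\|^2=O(L_n)$. Hence $\|N^{-1}U^T\varepsilon\|=O_p(r_n)$.

Finally, $y-U\gamma^*=\varepsilon+\Delta$, where each of the $N$ entries of $\Delta$ is at most $M_1\rho_n$ in absolute value. When the eigenvalues of $G$ are at most $C$, the operator norm of $U$ is at most $\sqrt{NC}$, and so $\|N^{-1}U^T\Delta\|\le\sqrt C\,M_1\rho_n$. Adding the two bounds proves the claim on $z$. □

**Lemma 2.** *Suppose that the eigenvalues of $G$ lie in $[c,C]$, where $c>0$, and that $\|\gamma_k^*\|\ge(a+1/c)\lambda$ for $k\le s$. Put $K=2+(2+4C)/c$. Then every stationary point satisfies*

$$
\|h\|+\|\xi\|\le K\|z\|. \tag{A.2}
$$

*Proof of Lemma 2:* Using (2.2) and (2.3), we check that $\xi_k^Th_k\ge-c\|h_k\|^2$ for every $k$.

- If $k>s$, then $h_k=\hat\gamma_k$, so $\xi_k^Th_k\ge0$.
- If $k\le s$, then either $\xi_k=0$ or $\|\hat\gamma_k\|<a\lambda$. In the latter case $\|h_k\|>\lambda/c$, so $\|\xi_k\|\le\lambda\le c\|h_k\|$.

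By definition, $2z=2Gh+\xi$. Taking the inner product with $h$,

$$
2\|z\|\,\|h\|\ \ge\ 2h^TGh+\xi^Th\ \ge\ 2c\|h\|^2-c\|h\|^2 .
$$

Thus $\|h\|\le2\|z\|/c$. It follows that $\|\xi\|\le2\|z\|+2C\|h\|\le(2+4C/c)\|z\|$. □

### Appendix B. Proof of Theorem 1

Work on the event that the eigenvalues of $G$ lie in $[c,C]$, whose probability tends to 1 by Lemma 1. On this event $l$ is continuous and tends to infinity with $\|\gamma\|$, so it has a global minimizer.

For $k\le s$ we have $\|\gamma_k^*\|=\|g_k\|_{L_2}\to\|\beta_k\|_{L_2}>0$, while $\lambda_n\to0$. Lemma 2 therefore applies for all large $n$. Part (b) follows from

$$
\|\hat\beta_k-\beta_k\|_{L_2}\le\|h_k\|+\sqrt T\rho_n\le K\|z\|+\sqrt T\rho_n=O_p(r_n+\rho_n).
$$

For part (a), suppose that $w=\|\hat\gamma_k\|>0$ for some $k>s$. By (2.2), (2.3) and (A.2),

$$
\lambda_n\le w+p'_{\lambda_n}(w)=\|h_k\|+\|\xi_k\|\le K\|z\| .
$$

Since $\|z\|=O_p(r_n+\rho_n)=o_p(\lambda_n)$, the probability of this tends to 0. Neither $G$ nor $z$ depends on $\hat\gamma$, so both conclusions hold for all stationary points simultaneously. □

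### Appendix C. Proof of Corollary 1

With probability tending to 1, the event of Appendix B occurs and $K\|z\|<\lambda_n$. For large $n$, every stationary point then has $\hat\gamma_k=0$ for $k>s$. It also has $\|\hat\gamma_k\|\ge\|\gamma_k^*\|-\lambda_n\ge a\lambda_n$, and hence $\xi_k=0$, for $k\le s$. These are the normal equations of the constrained least squares problem, and their solution is unique because $G$ is positive definite. A stationary point exists because $l$ has a global minimizer. □
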